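# Probabilistic cellular automata on an unknown cyclic graph: synchronization, persistence, and exact recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a probabilistic cellular automaton with a local transition matrix reveals its interaction graph before it synchronizes. The $N$ sites lie on a circle in an unknown order, and $M$ trajectories of length $L$ are observed. If the rank of the local transition matrix exceeds its period, exact recovery occurs when $ML$ is of order $\log N$. If the rank equals the period, as for every irreducible synchronizing system, there is a sharp threshold at $\theta M\log\min\{L,N^2\}=\log N$, where $\theta$ is the Derrida–Hakim–Pasquier persistence exponent. A least squares estimator attains this threshold, and the optimal exponent for the number of errors, without knowing the matrix. In particular, one trajectory of a synchronizing system started from uniform noise determines the graph with probability tending to one if and only if there are at least three states.

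## 1 Introduction

An interacting system reveals its network through local disagreement. When the system synchronizes, the disagreement disappears, and even an infinitely long trajectory carries a limited amount of information. It is then unclear whether the network can be learned at all.

We settle this question for the probabilistic cellular automata (PCA) of Bayraktar, Lu, Maggioni, Wu and Yang [1]. Fix $K\ge2$ and $n_v\ge1$, and put $w=2n_v+1$. A bijection $\sigma:\mathbb Z_N\to[N]$ places the sites on a circle and defines the neighborhoods
$$V_{\sigma(x)}=\sigma(\{x-n_v,\dots,x+n_v\}).$$
Let $\mathcal G_N$ be the set of graphs $V=(V_n)_{n\in[N]}$ obtained in this way. Given the configuration $X(t)\in[K]^N$, the sites update independently:
$$\mathbb P\{X_n(t+1)=\cdot\mid X(t)\}=\varphi_{V_n,t}\mathbf T,\qquad \varphi_{S,t}:=\frac1{|S|}\sum_{i\in S}\delta_{X_i(t)}. \tag{1.1}$$
The *local transition matrix* $\mathbf T$ is a fixed irreducible stochastic matrix with period $d$ and cyclic classes $C_0,\dots,C_{d-1}$. By [1], the system synchronizes exactly when $d=K$. The initial states are independent, with a fixed law $\mu$ of full support.

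In [1] the graph is known and $\mathbf T$ is estimated. Here the graph is unknown. We observe $M$ independent trajectories up to time $L\le\infty$, and study
$$\mathsf S_N=\sup_{\widehat V}\min_{V\in\mathcal G_N}\mathbb P_V\{\widehat V=V\},\qquad 
\mathsf R_N=\inf_{\widehat V}\max_{V\in\mathcal G_N}\mathbb E_V\,\#\{n:\widehat V_n\ne V_n\}$$
as $N\to\infty$. We say that *exact recovery* is possible if $\mathsf S_N\to1$. Our lower bounds allow the estimator to know $\mathbf T$ and $\mu$. Our estimator uses neither.

### 1.1 Main results

**Recovery thresholds.** Put $L_*=\min\{L,N^2\}$ and
$$p=\max_r\mu(C_r),\qquad \theta=\theta(p)=\frac2{\pi^2}\Big(\arccos\frac{2p-1}{\sqrt2}\Big)^2-\frac18 . \tag{1.2}$$
The function $\theta$ decreases from $1$ to $0$ on $[0,1]$. We always have $\operatorname{rank}\mathbf T\ge d$. If the rank is one, the law of the data does not depend on the graph. Theorems 3.4 and 3.5 cover all other cases: for $L\to\infty$, the threshold for exact recovery is
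$$\begin{cases} ML\asymp\log N, & \operatorname{rank}\mathbf T>d,\\[2pt] \theta M\log L_*=(1+o(1))\log N, & \operatorname{rank}\mathbf T=d\ge2.\end{cases}$$
More precisely, in the second case consider the regime
$$L\to\infty,\qquad \frac{M\log L_*}{\log N}\to\alpha\in(0,\infty). \tag{1.3}$$
Then $\mathsf R_N=N^{1-\alpha\theta+o(1)}$. Exact recovery is possible if $\alpha\theta>1$ and impossible if $\alpha\theta<1$. Neither the threshold nor the exponent depends on $n_v$.

**A single trajectory.** When $\operatorname{rank}\mathbf T=d$, one infinite trajectory suffices if $p<p_c$ and does not if $p>p_c$, where
$$p_c=\frac12+\frac1{\sqrt2}\cos\frac{\pi\sqrt5}{4}=0.3696\ldots$$
For a synchronizing system with uniform $\mu$, this separates $K=2$ from $K\ge3$. With two states, the best estimator misses $N^{1/4+o(1)}$ neighborhoods on average, and a second trajectory is needed. With three states one trajectory suffices, and the required length is $N^{1.8589\ldots+o(1)}$.

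### 1.2 Related work

**Inference of networks.** Joint inference of the graph and $\mathbf T$ is proposed as future work in [1], following the work [8] on interacting particle systems. Vojnovic and Zhou [12] estimate the weights of a voter model from many runs stopped at consensus, and observe that one run can leave most nodes without informative updates. The closest result is that of Du, Ha and Solé-Pi [5]. For the two-state voter model on a directed Erdős–Rényi graph of polynomially growing degree, they find the recovery threshold up to constants, with effective sample size $M\min\{L,N\}$. On the cycle the effective sample size is instead logarithmic in $L$, and we obtain the exact constant. Benjamini, Helman Tov and Zhukovskii [2, Section 7.4] ask what can be learned before consensus from observations at a single vertex.

**Persistence.** Derrida, Hakim and Pasquier [4] found the exponent (1.2) for the probability that a spin of the zero-temperature Potts chain never changes. FitzGerald, Tribe and Zaboronski [6] proved its counterpart for coalescing Brownian motions, and we take the value of $\theta$ from their theorem. Bray and O'Donoghue [3] identified $1/p_c\approx2.705$, by scaling arguments, as the number of Potts states at which the spatial structure of the persistent sites changes.

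The inference problem needs two facts beyond a persistence asymptotic. First, allowing a site $C\log N$ changes does not alter the exponent, however large $C$ is. Second, below the threshold, whole blocks of the finite cycle stay unchanged forever with probability bounded away from zero. We prove both using convergence to the Brownian web [9], together with the decomposition into annuli and the second moment method familiar from percolation.

The main notation is listed below. Constants $c,C>0$ may change from line to line and never depend on $N,M,L$. Vector norms are Euclidean.

| Symbol | Meaning |
|---|---|
| $M$, $L$, $L_*$ | number of trajectories, their length, and $\min\{L,N^2\}$ |
| $w$, $v$ | $2n_v+1$ and $n_v(n_v+1)/3$ |
| $\xi_x(t)$ | phase at position $x$ and time $t$ |
| $r_*$ | a fixed class index with $\mu(C_{r_*})=p$ |
| $B$ | the block $\{-n_v,\dots,n_v+1\}$ |

## 2 Dynamical properties: active times and frozen blocks

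This section estimates how much disagreement a site sees. Proposition 2.4 bounds the probability that it sees little, and Proposition 2.6 finds blocks that see none. Throughout the section $d\ge2$, so $0<p<1$, and sites are identified with their positions in $\mathbb Z_N$.

### 2.1 Phases and examples

If $X_x(t)\in C_r$, define the *phase* $\xi_x(t)=r-t \pmod d$. Rule (1.1) can be realized by letting each point $(x,t)$, $t\ge1$, choose a uniform parent in $V_x\times\{t-1\}$ and apply $\mathbf T$ to the parent's state. Each point inherits its parent's phase, so $\xi$ is a voter model.

The successive parents of a point form its *ancestral line*, or simply its *line*. Lines are coalescing random walks with step variance $v$, running down to time $0$. We attach to $(x,t)$ its parent choice if $t\ge1$, and its initial phase if $t=0$. These variables are independent. The same construction works on $\mathbb Z$.

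Rows of $\mathbf T$ from different classes have disjoint supports. Hence $\operatorname{rank}\mathbf T\ge d$, with equality exactly when the rows within each class are identical.

**Example 2.1 (Synchronizing systems).** If $d=K$, then $\mathbf T$ is a cyclic permutation matrix and has rank $d$. For uniform $\mu$ we have $p=1/K$, with $\theta(1/2)=3/8$ and $\theta(1/3)=0.5379\ldots$

**Example 2.2 (Unequal classes).** Let $\mathbf T$ have rows $(0,\frac12,\frac12)$, $(1,0,0)$, $(1,0,0)$. Its rank and period equal $2$. For uniform $\mu$ we have $p=2/3$ and $\theta\approx0.235$.

We will use a large integer $\Lambda\ge9$ and the nested boxes
$$Q_k=[-\rho_k,\rho_k]\times[0,\Lambda^k],\qquad \rho_k=R\sqrt{v\Lambda^k},\qquad R=\lceil(\log\Lambda)^{2/3}\rceil,\qquad k\in\mathbb Z. \tag{2.1}$$
For large $N$, an event determined inside a box with $\rho_k\le N/4$ has the same probability on $\mathbb Z_N$ as on $\mathbb Z$.

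### 2.2 Active times

Call a time $t$ *active* for $x$ if $V_x$ contains two different phases at time $t$. If $\xi_x(t+1)\neq\xi_x(t)$, then $t$ is active. The following estimate for one scale is proved in Section A.3.

**Lemma 2.3.** *Let $\varepsilon>0$ and let $\Lambda$ be sufficiently large. For every $h\in\mathbb N$ there are $k_0$ and events $U_k$, $k\ge k_0$, for the system on $\mathbb Z$, such that:*

1. *$U_k$ is determined by the variables in $Q_{k+1}\setminus Q_k$;*
2. *on $U_k$, site $0$ changes phase at least $h$ times during $[2\Lambda^k,\Lambda^{k+1}]$;*
3. *$\mathbb P(U_k^c)\le\Lambda^{-\theta+\varepsilon}$.*

It is essential that $\Lambda$ does not depend on $h$.

**Proposition 2.4.** *Assume (1.3) and fix $\ell,C_0>0$. Let $\mathsf A_x$ be the number of active times $t<L_*-\ell$ for $x$, summed over the $M$ trajectories. Then*
$$\mathbb P\{\mathsf A_x<C_0\log N\}\le N^{-\alpha\theta+o(1)}.$$

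**Proof.** Fix $\varepsilon\in(0,\theta)$ and take $\Lambda$ as in Lemma 2.3, with $\Lambda^\varepsilon\ge2$. Then choose $h$ with $\varepsilon h\alpha>C_0\log\Lambda$. Let $J$ be the largest integer with $\Lambda^J\le L_*-\ell$ and $\rho_J\le N/4$. The events $U_k$, $k_0\le k<J$, centered at $x$ in the $M$ trajectories, are independent. Their number is
$$n_0=M(J-k_0)=(\alpha+o(1))\frac{\log N}{\log\Lambda}.$$
If $N$ is large and $\mathsf A_x<C_0\log N$, fewer than $\varepsilon n_0$ of them occur. This has probability at most
$$2^{n_0}\Lambda^{-(\theta-\varepsilon)(1-\varepsilon)n_0}\le N^{-\alpha[(\theta-\varepsilon)(1-\varepsilon)-\varepsilon]+o(1)}.$$
Let $\varepsilon\downarrow0$. ∎

### 2.3 Frozen blocks

Call a position $x$ *frozen* if, in every trajectory, all sites of $x+B=V_x\cup V_{x+1}$ have phase $r_*$ at all observed times. Let $Y$ be the number of frozen positions. The next lemma is proved in Section A.4.

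**Lemma 2.5.** *Let $\theta'>\theta$ and let $\Lambda$ be sufficiently large. There are $b,k_0\in\mathbb N$ such that the following holds on $\mathbb Z$ for all $k\ge k_0$. With probability at least $\Lambda^{-\theta'}$, every line started in $B\times[\Lambda^k,\Lambda^{k+1}]$ stays in $Q_{k+b}\setminus Q_{k-b}$ and ends at a site of phase $r_*$.*

**Proposition 2.6.** *Assume (1.3).*

1. *$\mathbb EY\ge N^{1-\alpha\theta-o(1)}$.*
2. *If $\alpha\theta<1$, then $\liminf_N\mathbb P\{Y\ge1\}>0$.*
3. *If $\alpha\theta<1$ and $L=o(N^2)$, then $Y\to\infty$ in probability.*

**Proof.** Fix $\theta'>\theta$, with $\alpha\theta'<1$ in parts 2 and 3, and take $\Lambda,b,k_0$ from Lemma 2.5. Note that (1.3) gives $M=o(\log N)$, so $C^M=N^{o(1)}$ for every constant $C$.

*A monotone construction.* Take independent uniform variables $\omega(x,t)$ on $[0,1]$ and set
$$\zeta_x(0)=\mathbf 1\{\omega(x,0)<p\},\qquad \zeta_x(t)=\mathbf 1\Big\{\omega(x,t)<\frac1w\sum_{y\in V_x}\zeta_y(t-1)\Big\}.$$
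Then $\zeta$ has the law of $\mathbf 1\{\xi=r_*\}$, so $Y$ can be computed from $M$ independent copies of $\zeta$.

For a space-time region $\mathcal R$, define $\zeta^{\mathcal R}$ by the same recursion inside $\mathcal R$, and as zero outside. This process is at most $\zeta$, depends only on $\omega|_{\mathcal R}$, and is decreasing in $\omega$. It has the same law as the process indicating that the line from $(x,t)$ stays in $\mathcal R$ and ends at phase $r_*$, since the initial laws and transition probabilities agree.

Let $E_k(x)$ be the event that $\zeta^{\mathcal R}=1$ on $(x+B)\times[\Lambda^k,\Lambda^{k+1}]$, where $\mathcal R=x+(Q_{k+b}\setminus Q_{k-b})$. Let $G_{k_0}(x)$ be the event that $\zeta_y(0)=1$ whenever $|y-x|\le n_v\Lambda^{k_0}+n_v+1$. Put
$$G_j(x)=G_{k_0}(x)\cap\bigcap_{k_0\le k<j}E_k(x),\qquad g_j=\mathbb P(G_j(x)).$$
On $G_j(x)$ we have $\zeta=1$ on $(x+B)\times[0,\Lambda^j]$. Increasing $b$ preserves Lemma 2.5 with the same $k_0$, so we may assume that $G_j(x)$ is determined inside $x+Q_{j+b}$.

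Let $J$ be the largest integer with $\Lambda^{J-1}\le L$ and $\rho_{J+b}\le N/4$. Then $\Lambda^J\asymp L_*$. Harris' inequality says that decreasing events in a product space are positively correlated. It gives
$$g_J\ge g_j\Lambda^{-\theta'(J-j)}\quad(k_0\le j\le J),\qquad\text{and in particular}\quad g_J\ge cL_*^{-\theta'}. \tag{2.2}$$

*First moment.* Let $\widetilde Y$ count the positions $x$ for which $G_J(x)$ occurs in all $M$ copies. If $\Lambda^J\ge L$, let $\Sigma$ be the sure event. Otherwise $\Lambda^J\ge cN^2$, and we let $\Sigma$ be the event that $\zeta(\Lambda^J)\equiv1$ in all copies. In both cases $Y\ge\widetilde Y\mathbf 1_\Sigma$.

In the second case, let $\eta$ be the number of time-zero ancestors of the whole cycle at time $\Lambda^J$. Two lines meet on the cycle no later than their lifts to $\mathbb Z$. Applying (A.1) to adjacent sites therefore gives $\mathbb E\eta\le1+CN\Lambda^{-J/2}\le C$. By Jensen's inequality, $\mathbb P(\Sigma)=(\mathbb Ep^\eta)^M\ge c^M$.

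Harris' inequality and (2.2) now yield
$$\mathbb E[\widetilde Y\mathbf 1_\Sigma]\ge c^M\,\mathbb E\widetilde Y=c^MNg_J^M\ge N^{1-\alpha\theta'-o(1)}. \tag{2.3}$$
Letting $\theta'\downarrow\theta$ proves part 1.

*Second moment.* Let $x,y$ be at distance $r$. If $r>2\rho_{J+b}$, then $G_J(x)$ and $G_J(y)$ are independent. For all other $r$ we claim that
$$\mathbb P(G_J(x)\cap G_J(y))\le Cg_J^2\Big(\frac{L_*}{(1+r)^2}\Big)^{\theta'}. \tag{2.4}$$
For $r\le2\rho_{k_0+b}$ this follows from (2.2). Otherwise choose $j\in[k_0,J)$ with $2\rho_{j+b}<r\le2\rho_{j+b+1}$. The boxes $x+Q_{j+b}$ and $y+Q_{j+b}$ are disjoint, and both lie in $x+Q_{j+b+2}$ because $\Lambda\ge9$. Thus $G_j(x)$, $G_j(y)$ and
$$H=\bigcap_{j+2b+2\le k<J}E_k(x)$$
are independent, and the left side of (2.4) is at most $g_j^2\,\mathbb P(H)$. Harris' inequality gives $g_J\ge g_j\Lambda^{-\theta'(2b+2)}\mathbb P(H)$. Together with (2.2), this shows that $g_j^2\,\mathbb P(H)\le Cg_J^2\Lambda^{\theta'(J-j)}$, which is (2.4).

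Since the $M$ copies are independent,
$$\frac{\operatorname{Var}\widetilde Y}{(\mathbb E\widetilde Y)^2}\le\frac{C^M}N\sum_{0\le r\le C\sqrt{L_*}}\Big(\frac{L_*}{(1+r)^2}\Big)^{M\theta'}. \tag{2.5}$$
It suffices to prove parts 2 and 3 along subsequences on which $\log L_*/\log N$ has a limit $\lambda\in[0,2]$.

Suppose $\lambda<2$. The summand multiplied by $1+r$ is monotone in $r$, so the sum is at most $C(L_*^{M\theta'}+\sqrt{L_*})\log N$. Hence (2.5) tends to zero. Moreover $\Sigma$ is eventually the sure event and $\mathbb E\widetilde Y\to\infty$. Chebyshev's inequality gives $Y\to\infty$ in probability.

Suppose $\lambda=2$. Then eventually $M=\alpha/2$, so $2M\theta'<1$ and (2.5) is at most $C\sqrt{L_*}/N$. If $L=o(N^2)$, we conclude as before. In general (2.5) is bounded, and Cauchy–Schwarz with (2.3) gives
$$\mathbb P\{Y\ge1\}\ge\frac{\mathbb E[\widetilde Y\mathbf 1_\Sigma]^2}{\mathbb E\widetilde Y^2}\ge c.\qquad∎$$

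## 3 Inference of the graph

We first show that a large multiple of $\log N$ active times identifies a neighborhood. We then show that a frozen block hides the order of two sites. Together these facts give the thresholds.

### 3.1 Least squares estimator of the neighborhoods

For each site $n$, define the least squares estimator (LSE)
$$\widehat V_n\in\operatorname*{arg\,min}_{S\subset[N],\,|S|=w}\ \min_{\mathbf A\text{ stochastic}}\mathcal E_n(S,\mathbf A),\qquad 
\mathcal E_n(S,\mathbf A)=\sum_{m=1}^M\sum_{t=0}^{L_*-1}\big\|\delta_{X^m_n(t+1)}-\varphi^m_{S,t}\mathbf A\big\|^2. \tag{3.1}$$
This is the loss of [1], restricted to one site and minimized over its neighborhood as well. Computing all the $\widehat V_n$ requires at most $N^{w+1}$ convex problems in $K^2$ variables.

Call a time *informative* for $n$ if it is active for $n$. When $\operatorname{rank}\mathbf T>d$, call every time informative. Write $\mathcal F_t$ for the history of a trajectory up to time $t$.

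**Lemma 3.1.** *There are $\ell\in\mathbb N$ and $c>0$, depending only on $\mathbf T$ and $n_v$, with the following property. Let $|S|=w$ and $S\ne V_n$, let $\mathbf A$ be stochastic, and put $\Delta_t=\varphi_{S,t}\mathbf A-\varphi_{V_n,t}\mathbf T$. Whenever $t$ is informative for $n$,*
$$\mathbb P\Big\{\sum_{s=t+1}^{t+\ell}\|\Delta_s\|^2\ge c\ \Big|\ \mathcal F_t\Big\}\ge c.$$

**Proof.** Identify sites with positions and choose $y\in V_n\setminus S$. We find a bounded $\mathcal F_t$-measurable $k$ such that the following happens with probability at least $c$. At time $t+k-1$, the sites $y$ and $y+1$ hold states from which $\mathbf T$ can move to $j$ and $j'$ respectively, where $\mathbf T_{j,\cdot}\neq\mathbf T_{j',\cdot}$.

If $t$ is active, two adjacent sites of $V_n$ have different phases. In one step this pair of phases is copied to any prescribed translate by $-1$, $0$ or $1$ with probability at least $w^{-2}$. So after $w$ steps it occupies $\{y,y+1\}$ with probability at least $w^{-2w}$. Successors of the two states lie in different classes and have different rows. Take $k=w+1$.

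If $\operatorname{rank}\mathbf T>d$, choose $j,j'$ in one class with different rows. By irreducibility there are paths of $\mathbf T$ from $X_y(t)$ to $j$ and to $j'$ of a common bounded length $k\ge2$. Let $y$ and $y+1$ first choose $y$ as parent and afterwards choose themselves, while their states follow these two paths for $k-1$ steps. This has probability at least $c$.

On the event just constructed, condition on $\mathcal F_{t+k-1}$ and on all $X_z(t+k)$ with $z\ne y$. Each of the values $j,j'$ of $X_y(t+k)$ has probability at least $c$. Since $y\in V_n\setminus S$, the two resulting values of $\Delta_{t+k}$ differ by $\pm(\mathbf T_{j,\cdot}-\mathbf T_{j',\cdot})/w$. One of them has at least half the norm of this vector. ∎

**Proposition 3.2.** *Let $\mathsf I_n$ be the number of informative times $t<L_*-\ell$ for $n$, summed over the trajectories. For all $u>0$,*
$$\mathbb P\{\widehat V_n\ne V_n\}\le\mathbb P\{\mathsf I_n<u\}+CN^w(ML_*)^{K^2}e^{-cu}.$$

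**Proof.** Fix $S\ne V_n$ and $\mathbf A$, and put
$$\mathcal D=\mathcal E_n(S,\mathbf A)-\mathcal E_n(V_n,\mathbf T),\qquad W=\sum_{m=1}^M\sum_{t<L_*}\|\Delta^m_t\|^2.$$
Each term of $\mathcal D$ has the form
$$\|\Delta_t\|^2-2\big\langle\delta_{X_n(t+1)}-\varphi_{V_n,t}\mathbf T,\ \Delta_t\big\rangle.$$
Given $\mathcal F_t$, the inner product is centered and ranges over an interval of length at most $\sqrt2\|\Delta_t\|$. Applying Hoeffding's lemma successively gives
$$\mathbb E\,e^{-\mathcal D/2+W/4}\le1. \tag{3.2}$$

By Lemma 3.1, there is $c_1>0$ such that
$$\mathbb E\Big[\exp\Big(-\sum_{s=t+1}^{t+\ell}\|\Delta_s\|^2\Big)\ \Big|\ \mathcal F_t\Big]\le\exp\big(-c_1\mathbf 1\{t\text{ is informative}\}\big).$$
Iterate this bound along each residue class of $t$ modulo $\ell$, and average over the classes using the convexity of the exponential. With $c_2=c_1/\ell$, we obtain
$$\mathbb E\,e^{-W+c_2\mathsf I_n}\le1. \tag{3.3}$$
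Use (3.2) when $W\ge c_2u/2$ and (3.3) otherwise. Markov's inequality gives
$$\mathbb P\{\mathcal D\le1,\ \mathsf I_n\ge u\}\le3e^{-c_2u/8}.$$

The loss is $3ML_*$-Lipschitz in $\mathbf A$ for the Frobenius norm. Take a $(3ML_*)^{-1}$-net of the stochastic matrices with at most $C(ML_*)^{K^2}$ points. If $\widehat V_n\ne V_n$, then $\mathcal D\le1$ for some $S\neq V_n$ and some point of the net. A union bound completes the proof. ∎

### 3.2 Non-identifiability from frozen blocks

**Proposition 3.3.** *Suppose $\operatorname{rank}\mathbf T=d\ge2$ and $N>4w$. For every integer $k\ge1$,*
$$\mathsf R_N\ge\tfrac12\mathbb EY,\qquad \mathsf S_N\le1-\frac{k}{k+1}\,\mathbb P\{Y\ge k\}.$$

**Proof.** Let $\sigma^x$ be obtained from $\sigma$ by exchanging the sites at positions $x$ and $x+1$. The event $\Phi$ that $x$ is frozen is the same set of data for $\sigma$ and $\sigma^x$.

The rows of $\mathbf T$ are constant on classes, so (1.1) depends only on the number of neighbors in each class. On $\Phi$, these numbers agree under $\sigma$ and $\sigma^x$ at every site and time. Hence
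$$\mathbb P_\sigma(\,\cdot\cap\Phi)=\mathbb P_{\sigma^x}(\,\cdot\cap\Phi). \tag{3.4}$$
For finite $L$ this is an equality of likelihoods. For $L=\infty$ it follows by taking decreasing limits on cylinder events.

The site $n=\sigma(x)$ has different neighborhoods in the two graphs. By (3.4), the probabilities of estimating its neighborhood incorrectly under $\sigma$ and under $\sigma^x$ add up to at least $\mathbb P_\sigma(\Phi)$. Averaging over $\sigma$ and summing over $x$ proves the first bound.

The exchange alters exactly the neighborhoods of the sites at $x-n_v$, $x$, $x+1$ and $x+1+n_v$. Different $x$ therefore give different graphs. Fix a representative $\sigma$ for each $V\in\mathcal G_N$, and let $Y(V)$ be its number of frozen positions. Let $f_V$ be the density of $\mathbb P_V$ with respect to a common measure. By (3.4), almost everywhere,
$$k f_V\,\mathbf 1\{Y(V)\ge k\}\le\sum_{V'\ne V}f_{V'}.$$
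Consider any estimator $\widehat V$, which we may assume takes values in $\mathcal G_N$, and let $s$ be its success probability averaged over $\mathcal G_N$. Substitute $V=\widehat V$, integrate, and divide by $|\mathcal G_N|$. This gives $k(s-\mathbb P\{Y<k\})\le1-s$, which is the second bound. ∎

### 3.3 Recovery thresholds

**Theorem 3.4 (Rank larger than period).** *Suppose $\operatorname{rank}\mathbf T>d$. There is $C$ such that the LSE recovers the graph with probability tending to one whenever $L\ge C$ and $ML\ge C\log N$. If $1\le ML\le\log N/(4\log K)$, then $\mathsf S_N\to0$.*

**Proof.** For $L_*\ge2\ell$ we have $\mathsf I_n\ge ML_*/2$. Apply Proposition 3.2 with $u=ML_*/2$ and sum over $n$.

For the converse, each graph arises from at most $Nw^N$ bijections, because $\sigma(x+1)\in V_{\sigma(x)}$. The data take at most $K^{2NML}\le N^{N/2}$ values. Thus $\mathsf S_N\le N^{N/2}\cdot Nw^N/N!\to0$. ∎

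**Theorem 3.5 (Rank equal to period).** *Suppose $\operatorname{rank}\mathbf T=d\ge2$ and (1.3) holds. Then*
$$\mathsf R_N=N^{1-\alpha\theta+o(1)},$$
*and the LSE attains this rate. Moreover:*

1. *If $\alpha\theta>1$, the LSE recovers the graph with probability tending to one.*
2. *If $\alpha\theta<1$, then $\limsup_N\mathsf S_N<1$, even when $L=\infty$.*
3. *If $\alpha\theta<1$ and $L=o(N^2)$, then $\mathsf S_N\to0$.*

**Proof.** For large $N$ we have $ML_*\le N^3$. Apply Proposition 3.2 with $u=C_0\log N$, choosing $C_0$ so large that its last term is at most $N^{-\alpha\theta}$. Proposition 2.4 then gives
$$\mathbb P\{\widehat V_n\ne V_n\}\le N^{-\alpha\theta+o(1)},$$
uniformly in $n$ and $V$. Summing over $n$ proves the upper bound on $\mathsf R_N$ and part 1. The lower bound on $\mathsf R_N$ and parts 2 and 3 follow from Propositions 2.6 and 3.3, with $k=1$ in part 2 and $k\to\infty$ in part 3. ∎

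For complete trajectories started from uniform noise, the boundary case $\alpha\theta=1$ never occurs.

**Corollary 3.6.** *Let $\operatorname{rank}\mathbf T=d\ge2$, let $\mu$ be uniform, and let $L=\infty$. The least number of trajectories that permits exact recovery is $\lceil1/(2\theta)\rceil$. For a synchronizing system it is two if $K=2$, and one if $K\ge3$.*

**Proof.** Here $\alpha=2M$. If $2M\theta=1$, then (1.2) gives
$$\frac{2p-1}{\sqrt2}=\cos\pi a,\qquad a=\frac14\sqrt{1+\frac4M}.$$
The algebraic number $a$ is irrational, since $M(M+4)=(M+2)^2-4$ is not a square for $M\ge1$. By the Gelfond–Schneider theorem $e^{i\pi a}$ is transcendental, and hence so is $\cos\pi a$. This contradicts the rationality of $p$. Now apply Theorem 3.5 and Example 2.1. ∎

For instance, the system in Example 2.2 needs exactly three trajectories. The statements about a single trajectory in Section 1.1 are the case $M=1$ of Theorem 3.5, since $\theta(p_c)=1/2$.

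## 4 Future work

Our results leave open the critical window around $\alpha\theta=1$. For $L=\infty$ and $2M\theta<1$, we show only that $\mathsf S_N$ stays away from one. We expect it to converge to the probability that $M$ continuum voter models on the circle have no common persistent point. It would also be interesting to let $n_v$ grow with $N$, where a crossover to thresholds of the kind found in [5] should occur.

## A Preliminaries and proofs

### A.1 Coalescing walks and the Brownian web

Let $\mathcal W$ be the Brownian web [7], with paths running downward in time. It is a random compact set of paths. Almost surely there is a unique path $\gamma_t$ from $(0,t)$ for each rational $t$, and these paths are coalescing Brownian motions. Let $\beta_x$, $x\in\mathbb Q$, be the upward paths of the dual web started at $(x,0)$. They are also coalescing standard Brownian motions. We use three known results.

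**(F1) Duality** ([7]; [11, Theorem 1.9]). Almost surely, the following holds for every $\gamma\in\mathcal W$ started at a time $t>0$ and all rational $x,x'$. The function $\gamma-\beta_x$ does not take both strict signs on $[0,t]$. If $x<\gamma(0)<x'$, then $\beta_x<\beta_{x'}$ on $[0,t)$. The latter is the statement that web paths do not enter dual wedges from outside.

**(F2) Invariance principle** ([9]; [10, Theorem 1.3.3 and Lemma 2.0.2]). Extend the parent choices to $\mathbb Z\times\mathbb Z$. The set of all interpolated lines, rescaled by $(x,t)\mapsto(x/\sqrt{vs},t/s)$, converges in law to $\mathcal W$ as $s\to\infty$, in the Hausdorff metric on sets of paths. Also,
$$\mathbb P\{\text{two lines at distance }r\text{ do not meet within }t\text{ steps}\}\le Cr/\sqrt t. \tag{A.1}$$

We take $s=\Lambda^k$ and use a coupling in which this convergence is almost sure. Any sequence of rescaled lines with convergent starting points then has a subsequence converging locally uniformly to a web path from the limit point.

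Let $\tau_x$ be the first zero of $\beta_x$. Let $e^\pm(a,b)$ count the distinct values of $\tau_x$ in $(a,b)$, over rational $x$ with $\pm x>0$.

**(F3) Exit times** ([6, Section 3.6, Theorem 1 and Corollary 6]). For $0<p<1$, as $\Lambda\to\infty$,
$$\mathbb E\,p^{e^+(1,\Lambda)}=\Lambda^{-\theta(p)/2+o(1)}.$$

In the terminology of [6], the exit times form a Pfaffian point process. In the variable $\frac12\log t$, its kernel is the translation invariant one derived from the density $\pi^{-1}\operatorname{sech}$. The left side above is the gap probability after retaining each point with probability $1-p$, and its decay rate in that variable is $\kappa_1(1-p)=\theta(p)$.

Paths on opposite sides of $0$ cannot meet before one of them hits $0$, so $e^+$ and $e^-$ are independent. With $e=e^++e^-$, Brownian scaling gives
$$\mathbb E\,p^{e(a,\Lambda)}=\Lambda^{-\theta+o(1)},\qquad a=1,2. \tag{A.2}$$

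We also use the following elementary almost sure facts. No two of the $\beta_x$ first meet at position $0$ or at time $1$. No $\beta_x$ vanishes at a positive rational time. The endpoints $\gamma_t(0)$, for rational $t>0$, are irrational.

### A.2 Estimates for the web

Let $\mathcal W_0$ be the set of all web paths started in $\{0\}\times[1,\Lambda]$, and let $\mathcal Z$ be the set of their positions at time $0$. Let $\mathcal Z'$ be the set of values $\gamma_t(0)$ over those $t\in\mathbb Q\cap[2,\Lambda]$ for which $\gamma_t$ avoids $[-R,R]\times[0,1]$. Here $R$ is as in (2.1).

**Lemma A.1.** *Almost surely, the paths of $\mathcal W_0$ are uniformly bounded at nonnegative times, $\mathcal Z$ is finite, and $0\notin\mathcal Z$. As $\Lambda\to\infty$,*
$$\mathbb E\,p^{|\mathcal Z|}\ge\Lambda^{-\theta-o(1)},\qquad\mathbb E\,p^{|\mathcal Z'|}\le\Lambda^{-\theta+o(1)}.$$
*There are also events $\Omega_\Lambda$, with $\mathbb P(\Omega_\Lambda^c)=O(\Lambda^{-A})$ for every $A$, on which all paths of $\mathcal W_0$ stay in $(-R\sqrt\Lambda,R\sqrt\Lambda)$ down to time $0$.*

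**Proof.** *A density bound.* For a bounded interval $I$, let $\nu(I)$ count the distinct values of $\beta_x(1)$ with $x\in I\cap\mathbb Q$. We first recall why
$$\mathbb P\{\nu(I)>j\}\le\frac{(|I|/\sqrt\pi)^j}{j!}. \tag{A.3}$$
Take a finite rational grid in $I$, and let $H_i(t)$ be the gaps between consecutive paths. Each process $\operatorname{erf}\big(H_i(t)/(2\sqrt{1-t})\big)$ is a nonnegative martingale with terminal value $\mathbf 1\{H_i(1)>0\}$. Distinct gaps have nonpositive covariation, because two positive gaps can share only the upper boundary of one and the lower boundary of the other.

By Itô's formula, a product of distinct such martingales is a supermartingale. Hence $j$ specified gaps all survive to time $1$ with probability at most $\prod_i (H_i(0)/\sqrt\pi)$. Summing over the choices of $j$ gaps and refining the grid proves (A.3).

*The event $\Omega_\Lambda$.* Put $\kappa=\log\Lambda/\sqrt{\log\log\Lambda}$ and $x_0=\lfloor R\sqrt\Lambda/2\rfloor$. Let $\Omega_\Lambda$ be the event that, for both signs,
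$$\nu([-2R,2R])\le\kappa,\qquad \pm\beta_{\pm2R}>R\ \text{ on }[0,1],\qquad 0<\pm\beta_{\pm x_0}<R\sqrt\Lambda\ \text{ on }[0,\Lambda].$$
By (A.3) and Gaussian tails, its complement has probability at most $(CR/\kappa)^{\lfloor\kappa\rfloor}+Ce^{-cR^2}$. This decays faster than every power of $\Lambda$.

By (F1), on $\Omega_\Lambda$ the paths of $\mathcal W_0$ lie between $\beta_{-x_0}$ and $\beta_{x_0}$. The same argument with a sufficiently large random integer in place of $x_0$ gives almost sure boundedness. For small rational $x>0$, the paths $\beta_{-x}$ and $\beta_x$ meet before time $1$. Thus $0\notin\mathcal Z$ by (F1).

*The set $\mathcal Z$.* Let $0<z_1<\dots<z_j$ be endpoints of paths in $\mathcal W_0$ started at times $t_1,\dots,t_j$. Choose rationals with $0<x_1<z_1<x_2<\dots<x_j<z_j$. By (F1), $\tau_{x_i}\le t_i$, and $\beta_{x_i}<\beta_{x_{i+1}}$ on $[0,t_i)$ for $i<j$. No first meeting occurs at position $0$ or at time $1$, so
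$$\tau_{x_i}<\tau_{x_{i+1}},\qquad\beta_{x_i}(1)<\beta_{x_{i+1}}(1).$$
The negative endpoints are treated symmetrically. The second inequality, (A.3) and boundedness show that $\mathcal Z$ is finite.

On $\Omega_\Lambda$, at most $\kappa$ of the $x_i$ are at most $2R$, and the others have $\tau_{x_i}\in(1,\Lambda)$. Therefore
$$|\mathcal Z|\le e(1,\Lambda)+2\kappa\quad\text{on }\Omega_\Lambda. \tag{A.4}$$

*The set $\mathcal Z'$.* Take rationals $0<x_1<\dots<x_j$ with $2<\tau_{x_1}<\dots<\tau_{x_j}<\Lambda$. Brownian motion takes negative values immediately after its first zero. So for each $i<j$ there is a rational $t_i\in(\tau_{x_i},\tau_{x_{i+1}})$ with $\beta_{x_i}(t_i)<0<\beta_{x_{i+1}}(t_i)$. By (F1), $\gamma_{t_i}$ stays between these two paths and ends in $(x_i,x_{i+1})$.

The values $\beta_{x_i}(1)$ are distinct, so on $\Omega_\Lambda$ at most $\kappa$ of the $x_i$ are at most $2R$. For the other indices, $\gamma_{t_i}\ge\beta_{2R}>R$ on $[0,1]$. Counting both sides,
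$$|\mathcal Z'|\ge e(2,\Lambda)-2\kappa-2\quad\text{on }\Omega_\Lambda. \tag{A.5}$$
Since $p^{\kappa}=\Lambda^{-o(1)}$, the two estimates follow from (A.2), (A.4) and (A.5). ∎

Call a partition of a finite set $D\subset\mathbb R$ *$h$-interlaced* if every nonconstant function on $D$ that is constant on the blocks changes value at least $h$ times along $D$, taken in increasing order. For $D\subset\mathbb Q\cap[2,\Lambda]$, let $\mathcal P_D$ be the partition according to the value of $\gamma_t(1)$.

**Lemma A.2.** *Fix $\Lambda$ and $h$, and let finite sets $D$ increase to $\mathbb Q\cap[2,\Lambda]$. Almost surely, $\mathcal P_D$ is eventually $h$-interlaced.*

**Proof.** After a time shift, we may consider $Z(t)=\gamma_t(0)$ for $t\in\mathbb Q\cap[1,\Lambda-1]$. By Lemma A.1 it takes finitely many values. Up to relabeling, there are finitely many functions $f$ on these values. It therefore suffices to show that each nonconstant $f\circ Z$ has an unbounded number of changes along finite sets of rational times.

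Choose rationals $x_i$ separating the values of $Z$. By (F1), $Z(t)>x_i$ exactly when $\beta_{x_i}(t)<0$. Thus $f\circ Z$ is a function of the signs of finitely many dual paths, and it is locally constant at each rational time.

If it were nonconstant with boundedly many changes, it would equal two different constants immediately to the left and right of some interior time $t^*$. At least one $\beta_{x_i}$ vanishes at $t^*$, and all those that do have coalesced strictly before $t^*$. Near $t^*$, the function $f\circ Z$ is then a nonconstant function of the sign of a single path $\beta$. Hence $\beta$ keeps one weak sign on each side of $t^*$.

Take a rational $q<t^*$ close to $t^*$. The first zero of $\beta$ after $q$ lies in $(q,t^*]$. By the strong Markov property, applied to all rational starting points and all rational $q$, the path takes both strict signs immediately after that zero. This is a contradiction. ∎

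### A.3 Proof of Lemma 2.3

Fix a finite $D\subset\mathbb Q\cap[2,\Lambda]$, put $s=\Lambda^k$, and consider the lines from $(0,\lfloor ts\rfloor)$, $t\in D$. Let $U_k$ be the event that:

- **(a)** all these lines stay in $Q_{k+1}$ at times greater than $s$;
- **(b)** their positions at time $s$ induce an $h$-interlaced partition of $D$;
- **(c)** two of them stay in $Q_{k+1}\setminus Q_k$ down to time $0$ and end at sites of different phases.

This event is determined by the variables in $Q_{k+1}\setminus Q_k$. On $U_k$, the function $t\mapsto\xi_0(\lfloor ts\rfloor)$ is constant on the blocks in (b), and it is nonconstant by (c). It thus changes at least $h$ times. It remains to bound $\mathbb P(U_k^c)$.

As $k\to\infty$, the rescaled lines converge to the paths $\gamma_t$. The partition in (b) equals $\mathcal P_D$ with probability tending to one. Indeed, paths that differ at time $1$ come from lines that eventually differ at time $s$. Paths that agree at time $1$ almost surely agree at time $1+\delta$ for all small $\delta>0$. The corresponding lines are then within $o(\sqrt s)$ at time $\lfloor(1+\delta)s\rfloor$. By the Markov property and (A.1), the probability that they are this close and fail to merge by time $s$ tends to zero.

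Let $\eta_k$ count the distinct endpoints of the lines that stay in $Q_{k+1}\setminus Q_k$. Given the parent choices, (c) fails with probability at most $d\,p^{\eta_k}$. Define $\mathcal Z'_D$ like $\mathcal Z'$, using only $t\in D$. On $\Omega_\Lambda$, the paths contributing to $\mathcal Z'_D$ keep a positive distance from the rescaled inner box and from the sides of the outer box. Hence $\liminf_k\eta_k\ge|\mathcal Z'_D|$ on $\Omega_\Lambda$. It follows that
$$\limsup_{k\to\infty}\mathbb P(U_k^c)\le(d+1)\mathbb P(\Omega_\Lambda^c)+\mathbb P\{\mathcal P_D\text{ is not }h\text{-interlaced}\}+d\,\mathbb E\,p^{|\mathcal Z'_D|}.$$

As $D$ increases to $\mathbb Q\cap[2,\Lambda]$, Lemma A.2 shows that the right side tends to
$$(d+1)\mathbb P(\Omega_\Lambda^c)+d\,\mathbb E\,p^{|\mathcal Z'|}.$$
This limit does not depend on $h$. By Lemma A.1 it is smaller than $\Lambda^{-\theta+\varepsilon}$ for large $\Lambda$. Given such a $\Lambda$ and any $h$, choose $D$ large enough, and then $k_0$. ∎

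### A.4 Proof of Lemma 2.5

By Lemma A.1, we may take $\Lambda$ so large that $\mathbb E\,p^{|\mathcal Z|}>2\Lambda^{-\theta'}$. The trace of $\mathcal W_0$ at nonnegative times is compact and does not contain $(0,0)$.

Put $s=\Lambda^k$. The rescaled image of $Q_{k+b}\setminus Q_{k-b}$ does not depend on $k$. As $b\to\infty$, its interior relative to the closed upper half-plane increases to that half-plane minus the origin. Choose $b$ so that the event $\Omega'$ that this interior contains the trace has probability at least $1-\Lambda^{-\theta'}$.

Let $O_k$ be the event that all lines from $B\times[s,\Lambda s]$ stay in $Q_{k+b}\setminus Q_{k-b}$, and let $\eta_k$ be their number of distinct endpoints. The probability in the lemma equals $\mathbb E[p^{\eta_k};O_k]$.

By (F2), every subsequential limit of these lines belongs to $\mathcal W_0$. Hence $O_k$ eventually holds on $\Omega'$, and the rescaled endpoints approach the finite set $\mathcal Z$ uniformly. For any fixed $\delta>0$ and all large $k$, the inequality $\eta_k>|\mathcal Z|$ therefore forces two distinct endpoints to lie within $\delta\sqrt s$.

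We show that this is unlikely on $O_k$. On that event, all the lines pass through $[-\rho_{k+b},\rho_{k+b}]$ at time $s$. By (A.1) applied to adjacent sites, the lines started from this interval at time $s$ occupy a number $\eta'$ of sites at time $\lfloor s/2\rfloor$ with $\mathbb E\eta'\le C$.

Given these sites, any two of the lines end at a distance in $[1,\delta\sqrt s]$ with probability at most $C\delta$. Indeed, this probability is at most the corresponding one for independent walks, whose point probabilities are $O(s^{-1/2})$. So the probability that $O_k$ holds and two distinct endpoints lie within $\delta\sqrt s$ is at most
$$\mathbb P\{\eta'>\delta^{-1/3}\}+C\delta^{1/3}\le C'\delta^{1/3},$$
uniformly in $k$. Letting $k\to\infty$ and then $\delta\downarrow0$ gives $\mathbb P(O_k\cap\{\eta_k>|\mathcal Z|\})\to0$. Consequently,
$$\liminf_{k\to\infty}\mathbb E[p^{\eta_k};O_k]\ge\mathbb E[p^{|\mathcal Z|};\Omega']>\Lambda^{-\theta'}.\qquad∎$$
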